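# The Query Cost of Inferring an LLM's Hidden Dimension: Near-Tight Bounds for Restrictive APIs with Bounded Logits and a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis et al. (2026) estimate the hidden dimension of an LLM from an API that reveals only the log-probability of each sampled token. With $D$ prompts and a vocabulary of size $V$, their analysis uses $O(DV\log D)$ calls. They leave open how much of their cost is unavoidable. We determine the cost of exact recovery when the centered logits lie in $[-1,1]$ and their nonzero singular values are at least $\sqrt{V/\kappa}$, for a known $\kappa$. Let $Q_0=\kappa D^{3/2}\sqrt V$. For $V^{0.01}\le D\le V$ and $\log^4V\le\kappa\le V$, the optimal worst-case number of calls is

- $\min\{Q_0,DV\}$ with single log-probabilities;
- $Q_0$ with text alone, if the temperature can be raised freely;
- $\max\{Q_0,DV\}$ with text alone at a fixed temperature.

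The first two bounds are tight up to polylogarithmic factors, and the third up to $e^{O(\sqrt{\log V})}$. The attacks are nonadaptive and run in polynomial time. The lower bounds hold against adaptive, computationally unbounded attackers.

## 1 Introduction

How much does restricting an API protect the architecture behind it? Carlini et al. (2024) and Finlayson et al. (2024) used logit bias to reconstruct a matrix of logits, and read the hidden dimension $d$ from its rank. Providers then restricted that feature. The NightVision attack of Ellis et al. (2026) does without it. It samples each of $D\ge d$ prompts until at least $d$ tokens have appeared under all of them, forming a *common set*. For flat output distributions this takes $O(DV\log D)$ calls.

Ellis et al. note that their cost may reflect either the weaker API or the particular attack. Providers face a further question: would withholding the last log-probability, or the temperature control, help? Both questions require bounds that cover every attack. We give such bounds for logit matrices with bounded entries and a spectral gap, in the parameter range above.

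**Contributions.**

*(1) Algorithmic:* We replace the common set by tokens shared between just two samples. For well-conditioned pools of $\tilde O(d)$ prompts, this recovers $d$ exactly in $\tilde O(d^{3/2}\sqrt V)$ calls. Text alone achieves the same rate if temperatures up to $O(\log^2V)$ are allowed. At a fixed temperature, text alone needs $\tilde O(dV)$ calls on such pools, which matches the common-set bound without any log-probabilities.

*(2) Lower bounds:* No adaptive attack improves the dependence on $D$, $V$ or $\kappa$, beyond the factors stated in the abstract. This is the main technical contribution. The difficulty is that an attacker can survey all prompts cheaply and then study a constant fraction of them in full.

*(3) Comparison of APIs:* The three costs meet at $\kappa=\sqrt{V/D}$. Below this value, unrestricted temperature control is as useful as log-probabilities. Above it, temperature control adds essentially nothing to plain text.

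## 2 Technical Preliminaries

**Logits and hidden dimension.** Fix a pool of $D\le V$ prompts. Let $Z\in\mathbb R^{D\times V}$ contain their next-token logits, with each row shifted to sum to zero. A linear output head of width $d$ gives $\operatorname{rank}Z\le d$. As in earlier spectral attacks, we assume that the pool attains equality, so the task is to find $\operatorname{rank}Z$.

Let $\mathcal Z(D,V,\kappa)$ be the set of row-centered matrices with two properties:

1. *Flatness:* $|Z_{qi}|\le1$ for all $q,i$.
2. *Gap:* every nonzero singular value is at least $\sigma:=\sqrt{V/\kappa}$.

Flatness idealizes high-entropy prompts. For scale, $D$ orthogonal rows with entries $\pm1$ have $\kappa=1$. We make no incoherence or randomness assumption. Every matrix in the class is the output of a linear head whose width is its rank, applied to suitable hidden states.

**Threat models.** Let $p_q^\beta(i)\propto e^{\beta Z_{qi}}$, so that $1/\beta$ is the temperature. A call names a prompt $q$ and receives one freshly sampled token.

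- **Logprob API:** returns $i\sim p_q^1$ and the exact value $\log p_q^1(i)$.
- **Temperature API:** the caller chooses $\beta\in(0,1]$ and receives only $i\sim p_q^\beta$.
- **Text API:** returns only $i\sim p_q^1$.

The attacker knows $D,V,\kappa$. Let $Q_{\rm lp},Q_{\rm temp},Q_{\rm text}$ be the least numbers of calls that determine the rank with probability at least $2/3$ for every $Z\in\mathcal Z(D,V,\kappa)$. In the lower bounds, contexts outside the pool can be given a copy of the first row, so access to them does not help.

**Notation.** Write $\ell=\ln V$ and $Q_0=\kappa D^{3/2}\sqrt V$. Tildes hide powers of $\ell$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm. We take $V$ sufficiently large, and "w.h.p." means with probability $1-o(1)$ as $V\to\infty$.

## 3 Related Work

Besides the attacks above, Finlayson et al. (2026) detect the hidden dimension from token rankings, and Ma et al. (2026) recover output heads from full scores or bias-enabled APIs. Boyle et al. (2026) study defenses that perturb logits. Nikolic (2026) estimates parameter counts from memorized text. Table 1 compares our bounds with the closest earlier one.

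**Table 1.** Calls without logit bias. Our rows omit the lower-order factors in Theorems 1–3.

| Work | Access | Guarantee | Calls | Lower bound |
|---|---|---|---|---|
| Ellis et al. (2026) | Logprob | Common set of size $d$ | $DV\log D$ | None |
| This work | Logprob | Exact $d$, given a gap | $\min\{Q_0,DV\}$ | Matching |
| This work | Temperature | Exact $d$, given a gap | $Q_0$ | Matching |
| This work | Text | Exact $d$, given a gap | $\max\{Q_0,DV\}$ | Matching |

Estimating the Gram matrix of a wide matrix without completing it is an established idea (Montanari and Sun, 2018; Cai et al., 2021; Cao et al., 2023). For uniformly observed entries of an incoherent, well-conditioned matrix, that literature already gives the rate $\tilde O(d\sqrt{DV})$. Our logprob attack adapts this idea, with sample splitting to avoid incoherence assumptions. The lower bounds of Cai et al. concern subspace estimation from a nonadaptive sample, and match their upper bounds at constant rank.

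Simchowitz et al. (2018) use spiked Wigner matrices for adaptive PCA lower bounds, and Swartworth and Woodruff (2023) prove rank lower bounds. Both count matrix–vector products. Such bounds do not cover our APIs, which cheaply give a little information about every row.

We borrow two further ideas. The reduction to a noisy nonadaptive phase followed by exact adaptive queries follows Feige et al. (1994). The fixed-temperature lower bound uses moment matching, as in distribution property estimation (Wu and Yang, 2016).

## 4 The Collision Attack: Algorithm and Analysis

The attack has three stages. Only the first depends on the API.

**(1) Output collection.** For each prompt $q$, we generate $2N$ independent copies of a *sketch* $X_q\in\mathbb R^V$. A sketch has at most one nonzero coordinate, and its mean approximates row $q$ of $Z$ up to a constant shift.

*Logprob API.* On receiving token $i$ with log-probability $y$, set $X_q=e^{-y}(y+\ell)e_i$.

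*Temperature API.* Let $k=\lceil3\ell\rceil$ and let $\beta_0,\dots,\beta_k$ be the Chebyshev nodes in $(0,1/4)$. Choose weights with $\sum_lc_lP(\beta_l)=P'(0)$ for all polynomials $P$ of degree at most $k$, and put $c_*=\sum_l|c_l|$. Pick $l$ with probability $|c_l|/c_*$, sample $i$ at $\beta_l$, and set $X_q=\operatorname{sign}(c_l)c_*Ve_i$.

*Text API.* A *batch* consists of $\mathrm{Poisson}(20\ell V)$ calls to $q$. Pick $i$ uniformly. If this is the $r$th time that $i$ is picked, let $K$ be its count in batch $r$. Set $X_q=V\operatorname{har}(\min\{K,V\})e_i$, where $\operatorname{har}(K)=\sum_{j=1}^K1/j$. Harmonic numbers are a standard low-bias substitute for logarithms in entropy estimation.

**(2) Matrix formation.** Average the first $N$ sketches of each prompt to form $\hat Y_1\in\mathbb R^{D\times V}$, and the other $N$ to form $\hat Y_2$. With $\Gamma=I-\mathbf 1\mathbf 1^\top/V$, compute $\hat G=\hat Y_1\Gamma\hat Y_2^\top$.

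**(3) Spectral estimation.** Return the number of singular values of $\hat G$ above $\sigma^2/3$.

**Theorem 1 (Upper bounds).** *For $D\le V$ and $1\le\kappa\le V$,*
$$Q_{\rm lp}=O(\ell\min\{Q_0,DV\}),\qquad Q_{\rm temp}=\tilde O(Q_0),\qquad Q_{\rm text}=\tilde O(\max\{Q_0,DV\}).$$
*The attacks are nonadaptive, run in time polynomial in $V$, and succeed w.h.p.*

(Proof in Appendix A.1.) The attacks also tolerate a full-rank noise tail, such as rounding error. They still return $\operatorname{rank}Z$ if the API serves a flat, centered matrix $Z'$ with $\|Z'-Z\|\le\sigma/20$.

## 5 Lower Bounds

**Theorem 2 (Log-probabilities and temperature).** *For $V^{0.01}\le D\le V$ and $\ell^4\le\kappa\le V$,*
$$Q_{\rm lp}=\tilde\Omega(\min\{Q_0,DV\}),\qquad Q_{\rm text}\ge Q_{\rm temp}=\tilde\Omega(Q_0).$$

**Theorem 3 (Fixed temperature).** *In the same range, $Q_{\rm text}\ge DV\,e^{-O(\sqrt\ell)}$.*

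(Proofs in Appendices A.2–A.6.) Each bound already holds for distinguishing two consecutive ranks of order $\tilde\Theta(D)$.

**The masked Gaussian game.** Theorem 2 reduces both APIs to one game. Call an $n\times n$ covariance matrix $\Sigma$ *admissible* if its rank is $n$ or $n-1$ and its nonzero eigenvalues lie in $[1/2,2]$. Let $z\in\mathbb R^{n\times M}$ have independent $\mathcal N(0,\Sigma)$ columns.

1. Each position $(q,j)$ is *marked* independently with probability $p$. The player sees the marks and, at each marked position, $z_{qj}$ plus independent $\mathcal N(0,K)$ noise.
2. The player adaptively *opens* at most $\varepsilon n$ rows of $z$ and sees them exactly.

**Proposition 4.** *There are absolute constants $\varepsilon,\delta,C_0>0$ with the following property. If $\ell\le n\le M\le V$ and*
$$K^2\ge C_0\,\ell^3\,(1+p^2M/n),\tag{1}$$
*then no player determines $\operatorname{rank}\Sigma$ with error at most $\delta$ for every admissible $\Sigma$.*

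The proof hides a rank-one spike in a random background. Sampling noise conceals the spike in the first phase, and the background conceals it in the second. We bound the posterior second moment of the spike in operator norm, which controls all choices of the next row simultaneously.

**Interpretation of the bounds.** Put $\kappa_*=\sqrt{V/D}$. Up to a factor $V^{o(1)}$, withholding log-probabilities at a fixed temperature multiplies the worst-case cost by $\max\{\kappa/\kappa_*,\,\kappa_*/\kappa\}$. When $\kappa\ll\kappa_*$, the common-set bound exceeds the optimal logprob cost by about $\kappa_*/\kappa$. When $\kappa\ge\kappa_*$, its order is optimal up to logarithms.

## 6 Conclusion, Limitations, and Future Work

For flat logits with a known gap, we have determined the cost of exact hidden-dimension recovery under three APIs, up to subpolynomial factors.

The results are asymptotic, and we report no experiments. In the experiments of Ellis et al., $V/D$ is modest and the spectra span several orders of magnitude, so we do not claim a practical speedup there. Our temperature attack uses temperatures above common API caps. The lower bounds are worst-case over output heads and hidden states, and trained models may have structure that makes them easier to attack. Capped temperatures, truncated sampling and approximate recovery of $d$ are not settled here.

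## Appendix A: Proofs

We use four standard facts. In the first two, matrices have at most $V$ rows and columns, and the conclusions hold with probability at least $1-V^{-10}$ (Tropp, 2012).

- **(F1)** If the $S_a$ are independent and centered with $\|S_a\|\le R$, then $\|\sum S_a\|\le C(\sqrt{v\ell}+R\ell)$, where $v=\max\{\|\sum\mathbb ES_aS_a^\top\|,\|\sum\mathbb ES_a^\top S_a\|\}$.
- **(F2)** A centered Gaussian matrix satisfies $\|U\|^2\le C\ell\max\{\|\mathbb EUU^\top\|,\|\mathbb EU^\top U\|\}$.
- **(F3)** For $k\le n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** Suppose $dY=f_t\,dt+dB_t$ on $[0,T]$, where $B$ is Brownian motion and $\mathbb E\int|f_t|^2dt<\infty$. Let $\mathcal F_t$ be the observation filtration and $\zeta\le T$ a stopping time of it. On $\mathcal F_\zeta$, the relative entropy with respect to the driftless law is $\frac12\mathbb E\int_0^\zeta|\mathbb E[f_t\mid\mathcal F_t]|^2dt$. This is the innovations form of Girsanov's theorem (Liptser and Shiryaev, 2001, Chapter 7).

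We also use *Gaussian splitting*. One observation of an unknown number with noise $\mathcal N(0,v)$ can be converted into $m$ independent observations with noise $\mathcal N(0,mv)$, because their mean is a sufficient statistic.

### A.1 Upper bounds

**Lemma 1 (Collision estimator).** *Let $B\ge1$. Suppose the sketches satisfy $|X_q|\le BV$ and $\mathbb EX_qX_q^\top\preceq BV\,I$. Suppose the matrix $Y$ of their means satisfies $\|Y\Gamma-Z\|\le\sigma/10$. If $N\ge C_1B\kappa\ell\sqrt{DV}$ for a large constant $C_1$, the attack returns $d=\operatorname{rank}Z$ w.h.p.*

*Proof.* *Step 1: Sampling error.* Put $u=BV/N$ and $E_a=\hat Y_a-Y$. Fix a matrix $W$ with $V$ rows, and let $\|W\|_{2,\infty}$ be its largest row norm. Then $E_aW$ is a sum of $DN$ independent terms $e_q(X_q-\mathbb EX_q)^\top W/N$. Each has norm at most $2u\|W\|_{2,\infty}$, because sketches have one nonzero coordinate. The two variances in (F1) are at most $u\|W\|_F^2$ and $uD\|W\|^2$. Hence
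$$\|E_aW\|\le C\sqrt{u\ell}\,\big(\|W\|_F+\sqrt D\,\|W\|\big)+Cu\ell\,\|W\|_{2,\infty}.\tag{2}$$

Our choice of $N$ gives $u\ell\le\sqrt{V/D}/(C_1\kappa)$. Thus $\eta:=\sqrt{uD\ell}+u\ell\le2\sigma/\sqrt{C_1}$.

Let $P$ project onto the row space of $Y\Gamma$, which has dimension at most $D$, and let $P'=\Gamma-P$. By (2),
$$\|E_aP\|\le C\eta,\qquad\|E_2\|\le C\sqrt{u\ell V},\qquad\max_i|E_2P'e_i|\le C\eta.$$
Now condition on $E_2$ and apply (2) with $W=P'E_2^\top$, using $\|W\|_F\le\sqrt D\|W\|$. This gives
$$\|E_1P'E_2^\top\|\le Cu\ell(\sqrt{DV}+\eta)\le C\sigma^2/C_1.$$

*Step 2: Counting singular values.* Write $F_a=Y\Gamma+E_aP=Z+\Delta_a$. For large $C_1$ we have $\|\Delta_a\|\le\sigma/5$. If $\Pi$ projects onto the row space of $Z$, then
$$\hat G=F_1\Pi F_2^\top+\Delta_1(I-\Pi)\Delta_2^\top+E_1P'E_2^\top.$$
The first term has rank $d$, with nonzero singular values at least $(4\sigma/5)^2$. The other two have total norm at most $0.08\sigma^2$. Weyl's inequality finishes the proof. ∎

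**Proof of Theorem 1.** Since $\kappa D\le V^2$, an entrywise bias of at most $1/(20V)$ has operator norm at most $\sigma/20$. This leaves room for the noise tail mentioned after the theorem. Flatness gives $Vp_q^\beta(i)\in[e^{-2},e^2]$.

*Logprob API.* Here $Y_{qi}=\log(Vp^1_q(i))$, so $Y\Gamma=Z$. Lemma 1 applies with $B=4e^2$. Alternatively, $O(V\ell)$ calls per prompt reveal every entry w.h.p., and we count the singular values of the centered matrix above $\sigma/2$.

*Temperature API.* The function
$$f(\beta)=Vp_q^\beta(i)=\frac{e^{\beta Z_{qi}}}{V^{-1}\sum_je^{\beta Z_{qj}}}$$
is analytic and bounded by $5$ on the complex disc $|\beta|\le1/2$, since the denominator is within $e^{1/2}-1$ of $1$. Also $f'(0)=Z_{qi}$. Its Taylor polynomial of degree $k$ has error at most $5\cdot2^{-k}$ on $[0,1/4]$. Therefore $|Y_{qi}-Z_{qi}|\le5c_*2^{-k}$.

Chebyshev interpolation has Lebesgue constant $O(\log k)$. Markov's inequality gives $|P'(0)|\le8k^2\max_{[0,1/4]}|P|$ for polynomials of degree at most $k$. Hence $c_*=O(k^2\log k)$ and the bias is below $1/(20V)$. Lemma 1 applies with $B=e^2c_*^2$. The smallest node has order $k^{-2}$, so the temperatures are $O(\ell^2)$.

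*Text API.* The counts are independent Poisson variables with means $\lambda=20\ell Vp^1_q(i)\ge2\ell$. No count is used twice, so the sketches are independent. Moreover,
$$\mathbb E\operatorname{har}(K)=\int_0^1\frac{1-e^{-\lambda x}}x\,dx=\log\lambda+\gamma_{\rm Euler}+\int_\lambda^\infty\frac{e^{-x}}x\,dx.$$
The last integral and the truncation at $V$ contribute $O(V^{-2})$, and $\Gamma$ removes constant shifts. Lemma 1 applies with $B=(1+\ell)^2$. W.h.p. every token is picked $O(N/V+\ell)$ times, so that many batches suffice. The cost per prompt is $\tilde O(N+V)$. ∎

### A.2 A spike remains hidden under adaptive row queries

For small $\varepsilon>0$, define
$$\Omega=\Big\{s\in\mathbb R^n:\ \big||s|^2/n-1\big|\le\varepsilon,\quad\sum_{q\in R}s_q^2\le\sqrt\varepsilon\,n\ \text{ whenever }|R|\le\varepsilon n\Big\}.$$
Chi-squared tails and a union bound show that $s\sim\mathcal N(0,I_n)$ lies in $\Omega$ except with probability exponentially small in $n$.

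**Lemma 2.** *Fix $\Lambda\ge1$ and $\delta>0$. Take $\varepsilon$ sufficiently small and then $n$ sufficiently large. Let $s\sim\mathcal N(0,I_n)$ and $b\in\{0,1\}$. An observer first receives $b\sqrt{\varepsilon\Lambda/n}\,s_qs+\mathcal N(0,I)$ for every $q$. It then adaptively chooses $k=\lfloor\varepsilon n\rfloor$ distinct indices $q$ and receives $b\sqrt{\Lambda/n}\,s_qs+\mathcal N(0,I)$ for each. All noises are independent. Then its views under $b=0$ and $b=1$ are within total variation $\delta$.*

*Proof.* Give the observer a continuous version of its data, one row at a time. While row $q$ is exposed, row $q$ of a matrix $X$, initially zero, evolves by
$$dX_q=b(\Lambda/n)s_qs\,dt+\sqrt{\Lambda/n}\,dB_t.$$
Each row is first exposed for time $\varepsilon$. Each chosen row is then exposed for one further unit of time. The total time is $T\le2\varepsilon n$. Let $a$ be the diagonal matrix of accumulated exposures, so $\|a\|\le2$.

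Work under $b=1$. Call a quantity *small* if its supremum over time tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$, uniformly over observers.

*Step 1: A positive definite matrix.* The accumulated drift is $(\Lambda/n)(as)s^\top$, whose norm is small on $\Omega$. The first-phase noise has small norm by (F3) and Doob's inequality.

List the second-phase noise rows, in order of exposure, in a $k\times n$ matrix $W$. Let $a^\circ$ be the diagonal matrix of their second-phase exposures. The law of $W$ does not depend on the observer, and its final entries are independent $\mathcal N(0,\Lambda/n)$. Both
$$\|WW^\top-\Lambda a^\circ\|\qquad\text{and}\qquad\max_{|R|\le k}\|W_{\cdot R}\|$$
are submartingales. By (F3) and a union bound over column sets $R$, their final means are $O(\Lambda\sqrt\varepsilon)$ and $O(\sqrt{\Lambda\varepsilon\log(1/\varepsilon)})$. By Doob's inequality both are small.

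Up to a matrix of small norm, $X$ is $W$ placed in the set $H$ of chosen rows. The square of this placed matrix has norm at most $\|W_{\cdot H}\|\,\|W\|$. Hence $\|XX^\top-\Lambda a\|$ and $\|X^2\|$ are small.

Since $(I-X)^{-1}=(I+X)(I-X^2)^{-1}$, with probability tending to one we have $\|(I-X)^{-1}\|\le6\sqrt\Lambda$ at all times, and
$$P:=I+\Lambda a-X-X^\top=(I-X)(I-X)^\top+(\Lambda a-XX^\top)\succeq\frac I{40\Lambda}.\tag{3}$$

*Step 2: The posterior second moment.* Let $\mathcal F_t$ contain the observations and the observer's coins. Its choices do not depend on $s$ given the past, so the posterior density is proportional to $e^{-U(s)}$, where
$$U(s)=\tfrac12|s|^2-s^\top Xs+\frac\Lambda{2n}(s^\top as)|s|^2.$$
Put $f_1=|s|^2/n-1$ and $f_2=s^\top as/n$. Then $\nabla U=(P+\Lambda f_1a+\Lambda f_2I)s$. Integration by parts gives $\mathbb E[\nabla U\,s^\top\mid\mathcal F_t]=I$. For $\Psi_t=\mathbb E[ss^\top\mid\mathcal F_t]$, this reads
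$$P\Psi_t=I-\Lambda a\,\mathbb E[f_1ss^\top\mid\mathcal F_t]-\Lambda\,\mathbb E[f_2ss^\top\mid\mathcal F_t].$$

On $\Omega$ we have $|f_i|\le3\sqrt\varepsilon$, and everywhere $|f_i|\le2(1+|s|^2)$. So each conditional expectation has norm at most $3\sqrt\varepsilon\|\Psi_t\|+r_t$, where
$$r_t=\mathbb E\big[2(1+|s|^2)|s|^2\mathbf 1_{s\notin\Omega}\mid\mathcal F_t\big].$$
This nonnegative martingale has mean tending to zero, so it is small. By (3),
$$\|\Psi_t\|\le40\Lambda\big(1+9\Lambda\sqrt\varepsilon\,\|\Psi_t\|+3\Lambda r_t\big).$$
Thus $\sup_t\|\Psi_t\|\le50\Lambda$ with probability tending to one.

*Step 3: Relative entropy.* Stop when $\|\Psi_t\|$ reaches $60\Lambda$. Whichever row $q$ is exposed, its conditional drift is $(\Lambda/n)\Psi_te_q$. By (F4), the stopped laws have relative entropy at most
$$\frac\Lambda{2n}(60\Lambda)^2\,T\le3600\Lambda^3\varepsilon.$$
The total variation of the full views is at most that of the stopped views plus the probability, under $b=1$, of stopping. Pinsker's inequality and Step 2 finish the proof. ∎

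### A.3 Simulating the game

**Lemma 3.** *Fix $\varepsilon>0$. Let $\ell\le n\le M\le V$, and suppose (1) holds with equality, with $C_0$ sufficiently large in terms of $\varepsilon$. Let $\Sigma=\theta I+A\succeq0$, where $\theta\in[0.9,1.1]$, $A$ has zero diagonal, and $\|A\|\le2$. Assume $\Sigma_{HH}\succeq I/2$ whenever $|H|\le\varepsilon n$.*

*(a) The player's view can be simulated within total variation $o(1)$ from the following data: the number $\theta$; a copy $\tilde A$ of the entries of $A$ above the diagonal, with independent $\mathcal N(0,1/(\varepsilon n))$ noise; and row $q$ of $A$ whenever the player opens $q$.*

*(b) Increasing $\theta$ by at most $V^{-10}$ changes the player's view by $o(1)$ in total variation.*

*Both bounds are uniform over $\Sigma$ and the player.*

*Proof.* The simulator draws the marks. Let $S_j$ be the set of marked rows in column $j$. We drop $j$ when discussing one column.

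*Step 1: Sampling by noisy multiplication.* Put $\omega=K/2+\theta$ and $F=2A/\omega$, so $\|F\|\le1/2$. Let $k=\lceil5\ell\rceil$ and $\gamma^2=1/(4k+4)$. Expand
$$\Big(1+\frac x2-\gamma^2\sum_{l=0}^kx^{2l}\Big)^{1/2}=\sum_{l\ge0}c_lx^l.$$
On the closed unit disc, the radicand is within $3/4$ of $1$. Cauchy's estimate therefore gives $|c_l|\le2$.

With independent standard Gaussian vectors $w,\xi_0,\dots,\xi_k\in\mathbb R^S$, define
$$v_{-1}=0,\qquad v_i=F_{SS}v_{i-1}+\gamma\xi_i+c_{k-i}w\qquad(0\le i\le k).\tag{4}$$
Every $v_i$ has covariance at most $17I$. The covariance of $v_k$ is
$$\gamma^2\sum_{l\le k}F_{SS}^{2l}+\Big(\sum_{l\le k}c_lF_{SS}^l\Big)^2=I+\tfrac12F_{SS}+O(2^{-k}).$$
Run (4) independently in each column. Jointly over all columns, the vectors $x'=\sqrt\omega\,v_k$ are then within total variation $o(1)$ of independent $\mathcal N(0,\frac K2I+\Sigma_{SS})$ vectors.

*Step 2: Implementing (4) from $\tilde A$.* Split each entry of $\tilde A$ into $2k$ copies, one for each round $i\ge1$ and each of its two rows. In every round this gives a fresh copy of each row of $F$. Its off-diagonal errors are independent, with variance $\nu\le32k/(\varepsilon nK^2)$.

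Fix a round $i$ and a row $q$. Let $U_q$ have as columns the vectors $v_{i-1}^{(j)}$ with $q\in S_j$, padded with zeros and with coordinate $q$ set to zero. We need to produce $F_{q\cdot}U_q+\mathcal N(0,\gamma^2I)$. The noisy row produces $F_{q\cdot}U_q+\mathcal N(0,\nu U_q^\top U_q)$. If $\nu\|U_q\|^2\le\gamma^2$, we add independent Gaussian noise to get exactly the required law. Otherwise the simulator fails.

Until failure, the simulated process has the law of (4). In (4), given the marks, the columns of $U_q$ are independent centered Gaussians. Hence
$$\|\mathbb EU_q^\top U_q\|\le17n,\qquad\|\mathbb EU_qU_q^\top\|\le17\max_{r\ne q}\#\{j:q,r\in S_j\}.$$
W.h.p. all these counts are $O(p^2M+\ell)$. By (F2), w.h.p. $\|U_q\|^2\le C\ell(n+p^2M)$ for all rows and rounds. Condition (1) then excludes failure.

*Step 3: Opened rows.* In each column, draw an independent $u\sim\mathcal N(0,\frac K2I_S)$ and show the player $x=x'+u$. For the opened set $H$, show
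$$z_H=\frac2K\Sigma_{HS}u+y_H,\qquad y_H\sim\mathcal N\Big(0,\ \Sigma_{HH}-\frac2K\Sigma_{HS}\Sigma_{SH}\Big),$$
with $y_H$ independent of $(x',u)$. This covariance is positive definite because $K$ is large, and it involves only opened rows. The laws of $y_H$ are consistent as $H$ grows, so each new coordinate can be sampled conditionally on the earlier ones.

Replace $x'$ by its ideal version from Step 1. For each fixed $H$, the pair $(x,z_H)$ then has covariance
$$\begin{pmatrix}KI+\Sigma_{SS}&\Sigma_{SH}\\\Sigma_{HS}&\Sigma_{HH}\end{pmatrix},\tag{5}$$
as in the game. In both processes, the density of an adaptive transcript is the product of the player's choice probabilities and the Gaussian densities (5) for the final $H$. This proves (a).

The matrices (5) are at least $I/4$. W.h.p. all observed values are $O(\sqrt{K\ell})$, and $K\le V$. Changing $\theta$ by $V^{-10}$ thus changes the log-density of such a transcript by $O(V^{-10}nMK\ell)=o(1)$. This proves (b). ∎

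### A.4 Proof of Proposition 4

We choose $\delta\le1/20$ at the end. Given $\delta$, take $\varepsilon\le10^{-4}$ from Lemma 2 with $\Lambda=10^4$, and then $C_0$ from Lemma 3. We may assume equality in (1), since a player can add noise. Suppose that a player has error at most $\delta$ on every admissible $\Sigma$.

Let $A$ be symmetric with zero diagonal and
$$A_{qr}=-b\,s_qs_r/n+G_{qr}/\sqrt{\Lambda n}\qquad(q<r),$$
where the $s_q$ and $G_{qr}$ are independent standard Gaussians. Extend $G$ symmetrically with zero diagonal. The event $\mathcal G=\{s\in\Omega,\ \|G\|\le3\sqrt n\}$ holds w.h.p. On it, $\|A+b\,ss^\top/n\|\le0.04$, which has two consequences.

- If $b=0$, then $\theta I+A$ is admissible of rank $n$ for every $\theta\in[0.9,1.1]$.
- If $b=1$, then $\theta^*:=\lambda_{\max}(-A)\in[0.95,1.05]$, and $\theta^*I+A$ is admissible of rank $n-1$.

These matrices satisfy the hypotheses of Lemma 3. For a fixed $\theta\in[0.9,1.1]$, run the player on the simulator with parameter $\theta$. Let $E_\theta$ be the event that the simulation completes and the player answers $n-1$. Write $\mathbb P_b$ for probability under $b$.

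*Step 1: For fixed $\theta$, this answer is unlikely.* Let $v_0=1/(\varepsilon n)$ and $v_1=1/(\Lambda n)$, and put $A^\dagger=A-(v_1/v_0)(\tilde A-A)$. Given $s$, the variables $\tilde A_{qr}$ and $A^\dagger_{qr}$ are independent Gaussians with mean $-bs_qs_r/n$. Their variances are at least $v_0$ and $v_1$, and together they determine $A_{qr}$.

After rescaling, the observer in Lemma 2 sees the same means with variances $v_0/\Lambda$ and $v_1$. By adding noise, it can generate $\tilde A$ and the opened rows of $A$, and so run the simulator. Hence
$$\mathbb P_1(E_\theta)\le\mathbb P_0(E_\theta)+\delta\le2\delta+o(1)\le3\delta.\tag{6}$$

Exact singularity requires the random value $\theta=\theta^*$. The remaining steps handle this dependence.

*Step 2: The view does not locate $\theta^*$.* Let $b=1$. Fix $\theta$ and condition on $s\in\Omega$ and the entire run of the simulator. The entries of $A$ outside the opened rows and columns remain independent Gaussians, with common variance $v_0v_1/(v_0+v_1)\ge v_1/2$.

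Let $s'$ be $s$ with the opened coordinates set to zero, and let $T$ be $s's'^\top/n$ with its diagonal removed. Then $\sum_{q<r}T_{qr}^2\le1$ and $\|T-ss^\top/n\|\le0.4$. So we can write $-A=A'+yT$, where $y$ is Gaussian, independent of $A'$, with variance at least $v_1/2$.

Given $A'$, the function $y\mapsto\theta^*$ is convex. On $\mathcal G$, the top eigenvalue of $-A$ is simple, and its unit eigenvector $x$ has $(x^\top s)^2/n\ge0.91$. The derivative there is $x^\top Tx\ge1/2$. By convexity, the values of $y$ for which $\mathcal G$ holds and $\theta^*$ lies in a given interval of length $\Delta$ have Lebesgue measure at most $2\Delta$. The density of $y$ is at most $C\sqrt n$. With (6), we obtain
$$\mathbb P_1\big(E_\theta,\ \mathcal G,\ \theta-\Delta<\theta^*\le\theta\big)\le C\delta\Delta\sqrt n.\tag{7}$$

*Step 3: Summing over a grid.* Replace $s$ by its projection onto the ball of radius $\sqrt{2n}$, which changes nothing on $\mathcal G$. Then $\theta^*$ is a $(C/\sqrt n)$-Lipschitz function of $(s,G)$. By Gaussian concentration, it lies in a fixed interval of length $C/\sqrt n$ with probability at least $0.9$.

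Cover the part of this interval in $[0.95,1.05]$ by at most $C/(\Delta\sqrt n)$ disjoint cells $(\theta-\Delta,\theta]$, where $\Delta=V^{-10}$. Fix $(s,A)$ for which $\mathcal G$ holds and $\theta^*$ lies in the cell of $\theta$. By both parts of Lemma 3, the simulator approximates the game for the singular matrix $\theta^*I+A$. So $E_\theta$ has conditional probability at least $1-\delta-o(1)$.

The left sides of (7) therefore sum to at least $0.8$. The right sides sum to at most $C\delta$, where $C$ does not depend on $\delta$ or $\varepsilon$. A sufficiently small $\delta$ gives a contradiction. ∎

### A.5 Proof of Theorem 2

A constant number of repetitions reduces an attack's error to $\delta/2$. We turn such an attack into a player. In each case we specify a threshold $N_0$ and suppose that the attack makes at most $\varepsilon nN_0$ calls. The player opens row $q$ once the prompts attached to $q$ have received more than $N_0$ calls. It therefore opens at most $\varepsilon n$ rows.

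**Temperature API.**

*Step 1: The model.* Take $n=\lfloor D/10\rfloor$, $M=\lfloor V/2\rfloor$ and $N_0=c\kappa\sqrt{nV}/\ell^{7/2}$. Let $Z=(20/\sqrt\kappa)[z,-z]$, padded with zero rows and columns. By Gaussian tails and (F3), w.h.p. $Z\in\mathcal Z(D,V,\kappa)$ and $\operatorname{rank}Z=\operatorname{rank}\Sigma$.

*Step 2: Sampling from noisy logits.* Answer a call $(q,\beta)$ by repeated trials. A trial picks a uniform token $i$ and observes $y=Z_{qi}+\mathcal N(0,1/(C\ell))$. It accepts $i$ with probability $\min\{1,e^{\beta(y-2)}\}$.

Without the minimum, the mean of this quantity would be proportional to $e^{\beta Z_{qi}}$. For large $C$, the accepted token therefore has law within $V^{-10}$ of $p_q^\beta$. There are at most $V^3$ calls, so the total error is $o(1)$. Each trial accepts with probability at least $e^{-3}/2$. W.h.p. the first $N_0$ calls to each prompt use at most $C'N_0$ trials.

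*Step 3: Obtaining the observations.* Draw the trial tokens in advance. Call the first $\mathrm{Poisson}(2C'N_0)$ trials of each prompt *early*. W.h.p. all trials before a row is opened are early.

The numbers of early trials at the positions $(q,j)$, counting both signs, are independent Poisson variables with mean $\mu=O(N_0/V)$. W.h.p. they are all at most $m=\lceil C(\mu+\ell)\rceil$. Mark the positions with an early trial, so $p\le\min\{1,\mu\}$. The player draws the trial tokens conditionally on the marks that it receives from the game.

By Gaussian splitting, one game observation supplies $m$ trials if $K=c'\kappa/(m\ell)$. Since $M\ge n$,
$$m\big(1+p\sqrt{M/n}\big)\le C\ell\big(1+\mu\sqrt{M/n}\big)\le C\ell\big(1+N_0/\sqrt{nV}\big).$$
So (1) holds when $\kappa\ge\ell^4$ and $c$ is small. The player has error at most $\delta/2+o(1)$, contradicting Proposition 4. Hence $Q_{\rm temp}=\Omega(nN_0)=\tilde\Omega(Q_0)$. The text API is a restriction of this API.

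**Logprob API.** An exact log-probability reveals a noiseless logit, shifted by a normalizer that depends on the entire row. We split each entry of $z$ into noisy shares, and then make the normalizer constant.

*Step 1: Shares.* Take $g=\lceil4\ell\rceil$, $n=\lfloor D/(20g)\rfloor$, $M=\lfloor V/5\rfloor$ and
$$N_0=\min\{M/4,\ c\kappa\sqrt{nM}/\ell^{9/2}\}.$$
For $l\in[g]$, define
$$a_{qlj}=\frac{20}{\sqrt{g\kappa}}\,z_{qj}+\frac{\xi_{qlj}-\bar\xi_{qj}}{20\sqrt\ell},$$
where the $\xi_{qlj}$ are independent standard Gaussians and $\bar\xi_{qj}$ is their mean over $l$.

The $gn\times M$ matrix $a$ has independent Gaussian columns. Their covariance has rank $n(g-1)+\operatorname{rank}\Sigma$, and its nonzero eigenvalues are at least $200/\kappa$. Since $M\ge3gn$, (F3) shows that w.h.p. $a$ has this rank, with nonzero singular values at least $\sigma$. W.h.p. its entries also lie in $[-1/4,1/4]$.

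*Step 2: A constant normalizer.* Fix a $gn\times M$ sign matrix $w$ with $ww^\top\succeq(M/2)I$. Rows of a Hadamard matrix of order $2^{\lfloor\log_2M\rfloor}$, padded with ones, will do.

Give each $(q,l)$ two prompts, labeled $\pm$, and give each $j$ a block of five tokens. Their logits are
$$\Big(\pm a_{qlj},\quad\mp a_{qlj},\quad\log(3-2\cosh a_{qlj}),\quad w_{qlj}/4,\quad-w_{qlj}/4\Big).$$
Pad with zeros and center the rows to obtain a flat matrix $Z$. Before centering, the exponentials in every block sum to $3+2\cosh(1/4)$. A call therefore either returns a padding token, with known probability, or chooses a uniform block $j$. Given $j$, the law of its whole response depends only on $a_{qlj}$ and known constants.

Consider the half-differences and half-sums of paired rows. The half-differences have blocks $(a,-a,0,0,0)$. The half-sums have equal first and second coordinates in every block, so the two families are orthogonal. Projecting onto the differences of the fourth and fifth coordinates shows that the half-sums have Gram matrix at least $ww^\top/8$. Thus w.h.p. $Z\in\mathcal Z(D,V,\kappa)$ and
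$$\operatorname{rank}Z=n(2g-1)+\operatorname{rank}\Sigma.$$

*Step 3: Answering calls.* For each $(q,l)$, draw in advance the blocks used by successive calls to its two prompts. Call the first $\mathrm{Poisson}(2N_0)$ of them early. W.h.p. these cover all calls made before row $q$ is opened.

Each share has an early use independently, with probability at most $\mu=2N_0/M\le1/2$. Since $nM2^{-g}=o(1)$, w.h.p. every $(q,j)$ has a share $l_0$ with no early use. Mark $(q,j)$ if one of its shares has an early use, so $p\le g\mu$. As before, the player draws the blocks conditionally on the marks.

The mean of the $g-1$ shares other than $l_0$, after rescaling, is $z_{qj}$ plus independent Gaussian noise of variance
$$K=\frac{\kappa}{400^2\,\ell\,(g-1)}.$$
The deviations of those shares from their mean are independent of both $z$ and that mean. So the player can generate all $g-1$ shares from its game observation. Once row $q$ is opened, it samples the remaining shares of that row from their conditional law.

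Finally, $p\sqrt{M/n}\le2gN_0/\sqrt{nM}$. So (1) holds when $\kappa\ge\ell^4$ and $c$ is small. Proposition 4 gives $Q_{\rm lp}=\Omega(nN_0)=\tilde\Omega(\min\{DV,Q_0\})$. ∎

### A.6 Proof of Theorem 3

*Step 1: Two models.* Set
$$g=2\lceil\sqrt\ell\rceil,\qquad n=\lfloor D/\ell^3\rfloor,\qquad M=\lfloor V/g\rfloor,\qquad h=g16^g.$$
Since $D\ge V^{0.01}$, we have $h=o(n)$. Let $x(\phi)=|1+e^{\mathrm i\phi}/4|^2=17/16+(\cos\phi)/2$. Because $g$ is even,
$$\sum_{l\in\mathbb Z_g}x(\phi+2\pi l/g)=\frac{17g}{16},\qquad\prod_{l\in\mathbb Z_g}x(\phi+2\pi l/g)=\big|1-4^{-g}e^{\mathrm ig\phi}\big|^2.\tag{8}$$

Use $n$ groups of $g$ prompts and $M$ blocks of $g$ tokens. Call a group–block pair $(q,j)$ a *cell*, and give each cell an independent uniform permutation $\psi_{qj}$ of $\mathbb Z_g$.

In the first model let $R=\varnothing$. In the second let $R$ be a uniform $h$-subset of the groups. Set $\phi_{qj}=\pi/g$ if $q\in R$ and $j$ is even, and $\phi_{qj}=0$ otherwise. Prompt $(q,l)$ gives token $(j,m)$ the logit
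$$\log x\big(\phi_{qj}+2\pi(\psi_{qj}(l)+m)/g\big).$$
It gives leftover tokens the logit $(2/g)\log(1-4^{-g})$. Leftover prompts have zero rows. After centering, the matrix is flat.

*Step 2: Ranks and gaps.* Apply an orthogonal change of basis to the rows of each group. This separates their sum, divided by $\sqrt g$, from $g-1$ contrasts. The sums are constant on blocks. The contrasts sum to zero on each block and vanish on leftover tokens. So sums and contrasts are orthogonal.

Restrict the contrasts to one token per block. Given $R$, this gives $M$ independent centered vectors in dimension $n(g-1)$, each with squared norm at most $ng$. Their covariances lie between $cI$ and $CI$. Indeed, the permutations are independent and uniform, and the $g$ values of $x$ have empirical variance $1/8$. Since $ng\ell=o(M)$, (F1) shows that w.h.p. the contrasts have full rank, with squared singular values at least $cM\ge V/\kappa$.

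By (8), the centered sum is zero for $q\notin R$. For all $q\in R$ it is the same vector, with squared norm at least $cV16^{-g}$. These rows contribute one squared singular value, which is at least $(h/g)cV16^{-g}=cV$.

Thus w.h.p. both models lie in $\mathcal Z(D,V,\kappa)$, with ranks $n(g-1)$ and $n(g-1)+1$.

*Step 3: Matching moments.* By (8), a call chooses its block with the same probabilities in both models. Consider at most $g-1$ calls that land in one cell, and specify their outcomes. Their probability, averaged over $\psi_{qj}$, is a trigonometric polynomial in $\phi_{qj}$ of degree at most $g-1$. Shifting the permutation shows that it has period $2\pi/g$, so it is constant.

Call a group *crowded* if one of its cells receives at least $g$ calls. Given $R$, the probability of a transcript factors into the attacker's choices and one term per cell. A transcript with no crowded group in $R$ is therefore equally likely in the two models.

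*Step 4: Few groups are crowded.* Let $N_0=M(nM)^{-1/g}$. A group becomes crowded within its first $N_0$ calls with probability at most $M(N_0/M)^g=1/n$. An attack with $Q$ calls gives more than $N_0$ calls to at most $Q/N_0$ groups. So the expected number of crowded groups in the first model is at most $Q/N_0+1$.

An independent uniform $h$-subset contains a crowded group with probability at most $(h/n)(Q/N_0+1)$. By Step 3, this bounds the total variation between the two transcripts. A successful attack needs total variation at least $1/3-o(1)$. Therefore
$$Q\ge\frac{nN_0}{4h}\ge DV\,e^{-O(\sqrt\ell)}.\qquad∎$$
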